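\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The price of tractability in multivariate super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $n$ positive point sources in $\R^d$ from noisy band-limited Fourier data, with no assumption on their separation or geometry. Every signal has a critical noise level $\eps_*$, below which exhaustive search resolves it. On the line, Prony's method with decimation works up to this level. We show that in higher dimensions no polynomial-time algorithm can do so unless $\mathsf{NP}=\mathsf{RP}$, and we determine the size of the loss as the dimension grows. We construct a multivariate decimated Prony's method which runs in time polynomial in $n$ and in the logarithms of the bandwidth and of the signal-to-noise ratio. It resolves every signal at noise level $\eps_*^2$, up to a factor depending on $n$ and $d$. Conversely, an exponent strictly larger than $1$ is necessary already in the plane, and an exponent $2-O(d^{-1/2})$ is necessary in dimension $d$.
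\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocating} incoherent point sources with an instrument of finite aperture amounts to recovering the nodes $x_k\in\R^d$ and amplitudes $\alpha_k>0$ of an impulse train $f=\sum_{k=1}^n\alpha_k\delta_{x_k}$ from data $g$ such that
\begin{equation}\label{eq:data}
|g(\omega)-\hat f(\omega)|\le\eps,\qquad
\hat f(\omega):=\sum_{k=1}^n\alpha_k\,\ee(\omega\cdot x_k),\qquad \omega\in[-\Omega,\Omega]^d,
\end{equation}
where $\ee(t):=e^{2\pi\mathrm{i}t}$. This is the super-resolution (SR) problem \cite{donoho,morgenshtern}. It is severely ill-conditioned when the nodes form clusters narrower than $1/\Omega$.

For $d=1$, Batenkov, Goldman and Yomdin \cite{bgy} found the min-max error and the noise threshold for clustered nodes. Their upper bound is attained by an oracle which returns any signal consistent with the data. Katz, Diab and Batenkov \cite{dpm} asked for a tractable substitute. They proposed the Decimated Prony's method (DPM), proved its optimality for a single cluster under a genericity assumption (see also \cite{kdb,diab}), and suggested extending it to higher dimensions.

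For $d\ge2$ the conditioning depends on the shape of a cluster as well as on its size \cite{poon,db24}. The worst case over all shapes was recently determined for nodes on a grid \cite{db26}. The guarantees for efficient multivariate algorithms either assume separation or exact data \cite{kunis,fannjiang}, or are governed by the worst shape \cite{fanli}. They leave open how close an efficient algorithm can come to the oracle on a given signal.

In this work we show that the best general answer is the \emph{square} of the signal-to-noise ratio (SNR) which the oracle needs. We give a multivariate DPM for which this SNR always suffices (Sect.~\ref{sec:alg}). We then prove that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm matches the oracle in the plane, and no exponent below $2$ works in all dimensions. The hard signals consist of a single cluster, and the data determine them uniquely and stably.

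\section{Towards optimal algorithms in higher dimensions}

Throughout, $d$ is fixed, $n\ge2$, $\Omega\ge1$ and $0<\eps\le1$. A \textbf{signal} has exactly $n$ nodes, all in $[-\frac12,\frac12]^d$, and positive amplitudes with $\sum\alpha_k\le1$. Estimates belong to the set $U_n$ of positive measures on $[-1,1]^d$ with at most $n$ atoms. We write $\|\cdot\|_\Omega$ for the supremum norm on $[-\Omega,\Omega]^d$. The symbol $C_n$ denotes a quantity $n^{O(n)}$, with an implied constant depending on $d$, and may change from line to line. We use the criterion of success from \cite{bgy,dpm}.

\begin{defn}
An estimate $\tilde f\in U_n$ \textbf{resolves} $f$ if, for each $k$, it has a node whose distance from $x_k$ is less than $\frac13\min_{l\ne k}|x_l-x_k|$. The \textbf{critical noise level} of $f$ is
\[
\eps_*(f):=\inf\bigl\{\|\hat f'-\hat f\|_\Omega:\ f'\in U_n\text{ does not resolve }f\bigr\}\le1 .
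\]
\end{defn}

If $\eps<\eps_*/2$, then every member of $U_n$ consistent with \eqref{eq:data} resolves $f$, so the oracle succeeds. If $\eps>\eps_*/2$, then some admissible data are explained equally well by an estimate which does not resolve $f$.

\begin{defn}
A randomized algorithm receives $n,\Omega,\eps$, queries $g$ at rational frequencies, and returns a member of $U_n$. It is \textbf{tractable} if its expected bit complexity is polynomial in $n$, $\log\Omega$ and $\log(1/\eps)$. It \textbf{attains the exponent} $\gamma$ if there is a constant $c$ such that its output resolves $f$, with probability at least $2/3$, whenever
\begin{equation}\label{eq:exponent}
\eps\le 2^{-n^c}\eps_*(f)^\gamma .
\end{equation}
\end{defn}

The factor $2^{-n^c}$ reflects the convention of \cite{bgy,dpm} that constants in the error bounds may depend on $n$. The running time, however, must be polynomial in $n$, as it is for the classical Prony's method. Optimality in the sense sought in \cite{dpm} corresponds to $\gamma=1$, and this exponent is attained for $d=1$ (Remark~\ref{rem:line}). Our main result is the following.

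\begin{thm}\label{thm:main}
There are absolute constants $\gamma_0>1$ and $C$ with the following properties.
\begin{enumerate}
\item[(a)] In every dimension, a tractable algorithm attains the exponent $2$.
\item[(b)] If $\mathsf{NP}\ne\mathsf{RP}$ and $d\ge2$, no tractable algorithm attains the exponent $\gamma_0$.
\item[(c)] If $\mathsf{NP}\ne\mathsf{RP}$ and $d\ge2$, no tractable algorithm attains the exponent $2-C/\sqrt d$.
\end{enumerate}
\end{thm}

Sparse approximation in an arbitrary dictionary is NP-hard \cite{natarajan}, and so is tensor rank \cite{hastad}. These results neither concern Fourier data in a fixed dimension nor compare two noise levels. The closest analogue of (c) that we know of is the gap between identifiability and efficient decomposition of random tensors. That gap has been established in growing dimension against low-degree algorithms \cite{wein}.

The difficulty in (b) and (c) is that the reduction must produce data far more accurate than is needed to determine the signal, without knowing the signal. We achieve this with \textbf{switches}. A switch is a pair of positive measures which share many moments and are the only sparse positive measures with these moments. For (c) we split a rank-one lattice of prime order into two halves. The halves alias onto each other up to some order $K$, while the moments of order about $K/2$ already exclude all other sparse candidates. For (b) we use the classical fact that a ternary sextic of rank nine generically has two decompositions (see \cite{cov}).

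\section{Multivariate decimated Prony's method}\label{sec:alg}

Alg.~\ref{alg} keeps the three stages of \cite{dpm}: find decimation parameters which avoid collisions, solve the decimated problem, and undo the aliasing.

Put $\kappa:=1/(400n^2)$. Given $\rho>0$ and a set $Y\subset\R$ of at most $n$ points, call $\lambda\in[\kappa/\rho,2\kappa/\rho]$ \textbf{collision-avoiding} (cf.~\cite{bgy}) if
\[
|\lambda(y-y')-l|>12\kappa\qquad\text{for all }y,y'\in Y,\ l\in\Z\setminus\{0\}.
\]
In this case $u\mapsto\ee(\lambda u)$ is injective on the complex $3\rho$-neighborhood of $Y$. Hence each $\theta\in\T:=\R/\Z$ has at most one \textbf{lift}, by which we mean a real $u$ with $\dist(u,Y)\le2\rho$ and $\lambda u\equiv\theta$. Along each axis we use Prony polynomials to halve $\rho$ repeatedly, while keeping the coordinates of all but the weakest nodes within $\rho$ of $Y$. This replaces the histogram of \cite{dpm} and produces parameters $\lambda_1,\dots,\lambda_d$.

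The samples $g(\lambda_1k_1,\dots,\lambda_dk_d)$, $\|k\|_\infty\le2n$, are noisy Fourier coefficients of the image $f_\lambda$ of $f$ under $x\mapsto(\lambda_ix_i)_i\in\T^d$. Let $M:=(2n+1)^d$, and let $\varphi:\T^d\to\R^M$ list the real orthonormal trigonometric basis with frequencies $\|k\|_\infty\le n$. For a measure $\mu$ on $\T^d$ put
\[
v(\mu):=\int\varphi\,d\mu,\qquad T(\mu):=\int\varphi\varphi^\top d\mu .
\]
After averaging $g(\omega)$ with $\overline{g(-\omega)}$, the samples give a real vector $\tilde v$ and a real symmetric matrix $\tilde T$. They are within $M\eps$ of $v(f_\lambda)$ and $T(f_\lambda)$, in the Euclidean and operator norms respectively.

Let $P$ be the orthogonal projector onto $n$ leading eigenvectors of $\tilde T$. Put $Q:=I-P$ and $r(\theta):=\|Q\varphi(\theta)\|^2$. This is the MUSIC function \cite{schmidt}. Without separation, its minima need not identify the nodes. Instead, we find any positive measure which fits the data and has a small integral of $r$, and then prune it to $n$ atoms by linear programming. The pruning step is borrowed from kernel quadrature \cite{hol}.

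\begin{algorithm}[ht]
\caption{Multivariate decimated Prony's method}\label{alg}
\KwIn{$n,\Omega,\eps$, and $g$ as in \eqref{eq:data}}
$\rho_*\leftarrow4n\kappa/\Omega$\;
\For{$i=1,\dots,d$}{
 $Y\leftarrow\{0\}$, and $\rho\leftarrow$ the smallest number $2^s\rho_*\ge\frac12$ with $s\in\mathbb N$\;
 \While{$\rho>\rho_*$}{
  Draw $\lambda$ until it is collision-avoiding\;
  Find a unit vector $q$ minimizing $\|(g(\lambda(l-k)e_i))_{k,l=0}^n\,q\|$\;
  Lift $\arg\zeta/2\pi$, where possible, for each nonzero root $\zeta$ of $\sum q_lz^l$\;
  $Y\leftarrow$ the lifts within $\rho/2$ of $[-\frac12,\frac12]$, and $\rho\leftarrow\rho/2$\;}
 $Y_i\leftarrow Y$, and draw $\lambda_i$ until it is collision-avoiding\;}
Compute $\tilde v$, $P$ and $r$\label{st:a}\;
For $\beta=\eps^2,2\eps^2,4\eps^2,\dots$, until the first success, use Prop.~\ref{prop:hull} to look for a finitely supported $\mu\ge0$ of mass at most $1$ with $\|v(\mu)-\tilde v\|\le8M\eps$ and $\int r\,d\mu\le8\beta$\;
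Find a basic solution $\mu'\ge0$, supported in $\operatorname{supp}\mu$, which minimizes $\int r\,d\mu'$ subject to $Pv(\mu')=Pv(\mu)$\label{st:b}\;
\Return the measure $\tilde f$ obtained by lifting the atoms of $\mu'$ coordinatewise and dropping those with no lift\;
\end{algorithm}

\begin{thm}\label{thm:alg}
Alg.~\ref{alg} is tractable and reads $O(n\log\Omega+n^d)$ samples. For every signal and every noise level, it returns $\tilde f\in U_n$ with
\[
\|\hat{\tilde f}-\hat f\|_\Omega\le C_n\min\Bigl\{\sqrt\eps,\ \frac{\eps}{\eps_*(f)}\Bigr\}.
\]
\end{thm}

Thm.~\ref{thm:main}(a) follows at once. More generally, every error bound which holds for all members of $U_n$ within $C_n\sqrt\eps$ of $f$ holds for $\tilde f$, whatever the geometry and the loss function. The proofs are in the Appendix.

\begin{remark}\label{rem:line}
For $d=1$, steps \ref{st:a}--\ref{st:b} can be replaced by Pisarenko's method \cite{pisarenko}. Subtract the smallest eigenvalue from the diagonal of the sample Toeplitz matrix of order $n+1$. By Carath\'eodory's theorem, the result is the Toeplitz matrix of a positive measure $\mu'$ with at most $n$ atoms. Its Fourier coefficients of order at most $n$ are within $(n+2)\eps$ of those of $f_\lambda$. Step 3 of the proof of Thm.~\ref{thm:alg} then gives the error $C_n\eps$, and hence the exponent $1$.
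\end{remark}

\section{Discussion}

Among exponents independent of the dimension, $2$ is optimal. The exact exponent for a given $d\ge2$ remains open. Our planar construction gives only $\gamma_0=1.0002$, which we have not tried to improve. Positivity is used in both directions, and the corresponding questions for complex amplitudes are open as well. The lower bounds do not exclude optimal algorithms whose cost is exponential in $n$. Finally, Alg.~\ref{alg} relies on the ellipsoid method, and we have not tested a practical version of it.

\appendices
\section{Proof of Theorem \ref{thm:alg}}

The first auxiliary result recovers the whole band from decimated samples.

\begin{prop}\label{prop:interp}
Let $u_1,\dots,u_s$ be distinct real numbers, $s\le2n$, and let $\lambda\rho\le\frac12$. Suppose that $u\mapsto\ee(\lambda u)$ is injective on the union $W$ of the discs $|u-u_l|\le\rho$. For every entire function $\phi$ there are coefficients $c_k$ with
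\[
\phi(u_l)=\sum_{|k|\le n}c_k\ee(\lambda ku_l)\quad(1\le l\le s),\qquad
\sum|c_k|\le4n^2\Bigl(\frac4{\lambda\rho}\Bigr)^{2n}\sup_W|\phi| .
\]
\end{prop}

\begin{proof}
The image of the interior of $W$ contains the closed discs of radius $\lambda\rho$ about the points $z_l=\ee(\lambda u_l)$. On their union, $F(z):=z^n\phi(u(z))$ is holomorphic and bounded by $2^n\sup_W|\phi|$. Integrating $F(z)/\prod_{i\le l}(z-z_i)$ over the boundary of this union bounds the divided difference $F[z_1,\dots,z_l]$ by $2n(\lambda\rho)^{1-l}\sup|F|$. Expand Newton's interpolation polynomial and divide it by $z^n$.
\end{proof}

The second is a standard application of the ellipsoid method \cite{gls}. We use the fact that, in a fixed number of variables, a point which maximizes a trigonometric polynomial to within $2^{-b}$ can be found in time polynomial in $b$, the degree and the bit size of the coefficients \cite{bpr}.

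\begin{prop}\label{prop:hull}
Let the coordinates of $\Psi:\T^d\to\R^N$ be trigonometric polynomials, and put $S:=\{0\}\cup\Psi(\T^d)$. If $\dist(y,\operatorname{conv}S)\le2$, then a convex combination of points of $S$ within distance $8$ of $y$ can be found in polynomial time.
\end{prop}

\begin{proof}
For each $u$ in the unit ball, approximate maximization yields $\psi\in S$ with $u\cdot(y-\psi)<3$. Use these points as cuts in the ellipsoid method for the infeasible system $\|u\|\le1$, $u\cdot(y-\psi)\ge3$ $(\psi\in S)$. Let $R\ge1$ bound $\|y-\psi\|$ on $S$. After polynomially many steps, no ball of radius $1/(4R)$ satisfies all the cuts collected.

Suppose that $y$ were farther than $7$ from the hull of the collected points, and let $u$ be a separating unit vector. Then the ball of radius $1/(4R)$ about $u/2$ would satisfy all the cuts. So the distance is at most $7$, and convex quadratic programming finds the combination.
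\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Call $x_k$ \emph{heavy} if $\alpha_k>\tau:=4(n+1)(3/\kappa)^{2n}\eps$. Note that $\tau\le C_n\eps$.

\emph{Step 1: localization.} Fix $y\ne y'$ in $Y$. For a uniformly drawn $\lambda$, the number $\lambda|y-y'|$ is uniform on an interval $[t,2t]$. This pair causes a collision with probability $0$ if $t<\frac14$, and with probability at most $24\kappa(t+2)/t\le216\kappa$ otherwise. Thus each draw succeeds with probability more than $\frac12$.

We claim that the $i$-th coordinate $u$ of each heavy node stays within $\rho$ of $Y$. This holds initially. The noiseless Toeplitz matrix is singular and within $(n+1)\eps$ of the noisy one, so
\[
\sum_k\alpha_k|q(\ee(\lambda x_{k,i}))|^2\le2(n+1)\eps .
\]
On the other hand, $\max_{|w|=1}|q(w)|\ge1$. If a point $z$ of the unit circle is at distance at least $\kappa$ from every root $\zeta$, then $|w-\zeta|\le(3/\kappa)|z-\zeta|$ for $|w|=1$, and so $|q(z)|\ge(\kappa/3)^n$. Therefore $\ee(\lambda u)$ is within $\kappa$ of a root. That root has a lift within $\rho/4$ of $u$, which proves the claim. All frequencies used lie in the band, because $2n\lambda\le4n\kappa/\rho_*=\Omega$.

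\emph{Step 2: the decimated problem.} Let $T:=T(f_\lambda)$, and let $\sigma_n$ be its $n$-th largest eigenvalue. Since $T$ is positive semidefinite of rank at most $n$, Weyl's inequality gives $\|Q\tilde T\|\le M\eps$, and hence $\|QT\|\le2M\eps$. Using also $\sigma_nT\preceq T^2$, we get
\begin{equation}\label{eq:beta}
\beta_0:=\int r\,df_\lambda=\operatorname{tr}QTQ\le\min\bigl\{2M^2\eps,\ 4M^3\eps^2/\sigma_n\bigr\}.
\end{equation}
Prop.~\ref{prop:hull} applies to $\Psi=(\varphi/(M\eps),\,r/\beta)$ and $y=(\tilde v/(M\eps),\,0)$ as soon as $\beta\ge\beta_0$. So the search stops with $\beta\le2(\eps^2+\beta_0)$.

The linear program has at most $n$ independent equality constraints, so $\mu'$ has at most $n$ atoms. Let $s$ be its mass. By Cauchy--Schwarz, $\|Qv(\mu')\|^2\le s\int r\,d\mu\le s\min\{M,8\beta\}$. The constant function is a coordinate of $\varphi$, so $s\le\|v(\mu')\|\le\sqrt M+\sqrt{sM}$, and thus $s\le4M$. Treating the ranges of $P$ and $Q$ separately gives
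\begin{equation}\label{eq:eta}
\eta:=\|v(\mu')-v(f_\lambda)\|\le9M\eps+\sqrt{32M\beta}+\sqrt{\beta_0}\le C_n(\eps+\sqrt{\beta_0}).
\end{equation}

\emph{Step 3: dealiasing.} Put $G_i(\theta):=\prod_{k\text{ heavy}}|\ee(\theta_i)-\ee(\lambda_ix_{k,i})|^2$. This trigonometric polynomial has degree at most $n$, and the moduli of its coefficients sum to at most $4^n$. Hence $\int G_i\,d\mu'\le4^n(n\tau+\eta)$. If $\theta_i$ has no lift, then $G_i(\theta)\ge\kappa^{2n}$. So the dropped atoms have total mass at most $C_n(\eps+\eta)$. The lifted atoms lie in $[-1,1]^d$, since $3\rho_*<\frac12$.

Let $\nu$ be $\tilde f$ minus the heavy part of $f$. It has at most $2n$ atoms, whose $i$-th coordinates are within $2\rho_*$ of $Y_i$. Moreover $|\hat\nu|\le C_n(\eps+\eta)$ at the frequencies $(\lambda_ik_i)_i$ with $\|k\|_\infty\le n$. Apply Prop.~\ref{prop:interp} on each axis to $\phi(u)=\ee(\omega_iu)$, which is bounded by $2$ on $W$, and multiply the $d$ interpolants. This gives
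\begin{equation}\label{eq:norming}
\|\hat\nu\|_\Omega\le C_n\max_{\|k\|_\infty\le n}|\hat\nu(\lambda_1k_1,\dots,\lambda_dk_d)| .
\end{equation}
Thus $\|\hat{\tilde f}-\hat f\|_\Omega\le C_n(\eps+\eta)$, which is at most $C_n\sqrt\eps$ by \eqref{eq:beta} and \eqref{eq:eta}.

\emph{Step 4: the linear bound.} No measure with fewer than $n$ atoms resolves $f$. If some node is not heavy, then deleting it shows that $\eps_*\le\tau$, and the bound $C_n\eps/\eps_*$ follows from the one just proved.

Otherwise, choose a real unit vector $c$ such that $\nu:=\sum c_k\sqrt{\alpha_k}\,\delta_{x_k}$ satisfies $\|v(\nu_\lambda)\|^2=\sigma_n$. Since $\sum\alpha_k\le1$, we have $\max_k|c_k|/\sqrt{\alpha_k}\ge1$. So for some $|t|\le1$ the measure $f-t\nu$ is positive and has fewer than $n$ atoms. Inequality \eqref{eq:norming} holds for this $\nu$ too, and gives $\eps_*\le C_n\sqrt{\sigma_n}$. Now use the second bound in \eqref{eq:beta}.

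Each axis takes $O(\log(n\Omega))$ rounds of $2n+1$ samples. The first $O(\log n)$ of them contribute $O(n\log n)$ samples, which is $O(n^d)$ for $d\ge2$. For $d=1$ this term has to be added to the count. All steps are polynomial in $n$ and in the working precision. The estimates leave room for rounding errors of size $2^{-b}$, with $b$ polynomial in $n$, $\log\Omega$ and $\log(1/\eps)$. In particular, $q$ and $P$ enter only through residual bounds, so no spectral gap is needed.
\end{proof}

\section{Preliminaries for the lower bounds}\label{app:prelim}

\emph{The hard problem.} Consider systems of equations in $V$ unknowns $\sigma_v\in\{0,1\}$, of the forms
\[
\sigma_a+\sigma_b=2\sigma_c+\sigma_e,\qquad\sigma_a+\sigma_b=1,\qquad\sigma_a=\sigma_b,\qquad\sigma_a=1 .
\]
These express the AND, NOT, copy and output gates of a circuit without changing the number of solutions. We may assume that $V$ is large, and that each unknown occurs in at most three equations, at least one of which involves another unknown. By the theorem of Valiant and Vazirani \cite{vv}, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds the solution of every such system that has exactly one. Fix a system with a unique solution $\sigma$.

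Below, $\poly$ denotes a polynomial in $V$. A number is \emph{moderate} if its modulus lies between $2^{-\poly}$ and $2^{\poly}$.

\emph{The reduction.} We take $\Omega=1$ and $n=\poly$. We construct a measure, normalize its mass by a known moderate factor, and shrink it by a factor $h=2^{-b}$ to obtain a signal $f$. For every $b\ge\poly$ we shall verify three properties, with $A_0,A_1\le\poly$:
\begin{enumerate}
\item[(P1)] Data \eqref{eq:data} with $\eps=2^{\poly}h^{A_1}$ can be evaluated in polynomial time without knowing $\sigma$.
\item[(P2)] $\eps_*(f)\ge2^{-\poly}h^{A_0}$.
\item[(P3)] The solution $\sigma$ can be read off from any estimate which resolves $f$.
\end{enumerate}
If $A_1-\gamma A_0\ge1$, then \eqref{eq:exponent} holds when $b$ is a large enough polynomial in $V$. A tractable algorithm attaining $\gamma$ would then find $\sigma$ in polynomial time. Rounding errors in the data are absorbed in $\eps$.

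For (P2) we pass from Fourier data to moments. Prop.~\ref{prop:interp}, applied on each axis with $\lambda=1/(8n)$, $\rho=1$ and $\phi(u)=u^{a_i}$, gives
\begin{equation}\label{eq:moments}
\Bigl|\int x^a\,d(f'-f)\Bigr|\le C_n2^{|a|}\|\hat f'-\hat f\|_\Omega\qquad(f,f'\in U_n).
\end{equation}
In the coordinates before shrinking, the right-hand side is multiplied by $h^{-|a|}$.

For (P3) we use a \textbf{counting test}. Suppose that one or two nodes lie within $\zeta$ of a known point $x$, and that all the others are farther than $10\zeta$ from it. An estimate which resolves $f$ has exactly one node matched to each true node. If there are two nodes near $x$, both matches are within $2\zeta$ of $x$. The match of a node at distance $R>10\zeta$ from $x$ is at distance at least $R-(R+\zeta)/3>2\zeta$ from $x$. So the estimate reveals whether there is one node near $x$ or two.

\emph{Increasing the dimension.} Both constructions remain valid after zero coordinates are appended. The proofs of (P2), applied to the projection of $f'$, place moderate mass arbitrarily close to each node, relative to the separation. By \eqref{eq:moments}, the second moment of $f'$ in the new coordinates is at most $2^{\poly}h^{A_0}$. In both constructions this is smaller than the squared separation by a positive power of $h$. So $f'$ itself resolves $f$.

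\section{Proof of Theorem \ref{thm:main}(c)}

An algorithm which attains an exponent also attains all larger ones. By part (b), it therefore suffices to treat $d=2J+2$, where $J$ is a sufficiently large constant.

We use Chebotar\"ev's theorem: \emph{for prime $p$, every square submatrix of $(\ee(st/p))_{s,t\in\Z_p}$ is invertible} (see \cite{tao}). When $p=\poly$, its determinant is moderate. Indeed, it is a nonzero algebraic integer of degree less than $p$, and all its conjugates are bounded by $p!$. The same argument applies to the other nonzero cyclotomic numbers below.

Given a parameter $0<\eta<1$, call a quantity \emph{negligible} if it is bounded by $2^{\poly}\eta^{1/\poly}$. At the end we take $\eta=2^{-\poly}$ so small that the negligible quantities are far below the moderate ones with which they are compared.

Let $m$ be the least odd integer with $m\ge\max\{12V,J^2\}$. Choose a prime $p$ with $m^J<p<2m^J$, and put $a_i:=\lfloor p/m^i\rfloor$, so that $a_0=p$ and $a_J=1$. Define
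\[
z(s):=\bigl(\ee(a_1s/p),\dots,\ee(a_Js/p)\bigr)\in\mathbb C^J=\R^{2J},\qquad s\in\Z_p .
\]
The \emph{degree} of $t\in\Z_p$ is the least $\|\nu\|_1$ over $\nu\in\Z^J$ with $\sum\nu_ia_i\equiv t$. Polynomials of degree at most $D$ on $\R^{2J}$, evaluated at $z(s)$, span exactly the characters $\ee(ts/p)$ for which $t$ has degree at most $D$.

\begin{prop}\label{prop:lattice}
Let $D_0:=\lceil Jm/4+4m\sqrt J\rceil$ and $K:=\lfloor Jm/2-3m\rfloor$.
\begin{enumerate}
\item[(i)] At most $p/10$ residues have degree greater than $D_0$.
\item[(ii)] The residues $\pm(p-1)/2$ have degree at least $K$.
\item[(iii)] There is a polynomial $G_0\ge0$, of degree at most $4m$ and with coefficients at most $2^{\poly}$, which vanishes at every $z(s)$. Wherever $G_0$ is negligible, so is the distance to the set $\{z(s)\}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Round $t/p$ modulo $1$ to the nearest number $\sum_{i=1}^J\nu_im^{-i}$ with $|\nu_i|<m/2$. Then $t\equiv\sum\nu_ia_i+t'$ with $|t'|\le1+Jm/2$. Dividing $t'$ by $a_{J-1}\in[m,2m)$ shows that $t'$ has degree at most $m+J\le2m$. Each string $\nu$ arises from at most two residues.

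For a uniformly random string, the $|\nu_i|$ are independent, with mean at most $m/4$ and variance at most $m^2/16$. By Chebyshev's inequality, at most a fraction $1/64$ of the strings have $\|\nu\|_1>Jm/4+2m\sqrt J$. This proves (i).

(ii) Suppose that $\sum\nu_ia_i\equiv(p-1)/2$ and $\|\nu\|_1\le Jm/2$. Then $\sum\nu_im^{-i}$ is within $Jm^{1-J}$ of $\frac12$ modulo $1$. For $i<J$, multiply by the odd number $m^{i-1}$. We find that $\nu_i/m+\sum_{l>i}\nu_lm^{i-1-l}$ is within $J/m$ of $\frac12$ modulo $1$. The last sum has modulus at most $J/(2m)$, so $|\nu_i|\ge m/2-2J$. Summing over $i<J$ gives $\|\nu\|_1\ge K$.

(iii) Put $z_0:=1$ and $r_i:=a_i-ma_{i+1}\in[0,m)$, and let
\[
G_0:=\sum_{i=1}^J(|z_i|^2-1)^2+\sum_{i=0}^{J-1}|z_i-z_{i+1}^mz_J^{r_i}|^2 .
\]
If $G_0$ is negligible, then all $|z_i|\le2$. By downward induction, $z_i-z_J^{a_i}$ is negligible for every $i$. The case $i=0$ places $z_J$ at negligible distance from a $p$-th root of unity.
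\end{proof}

\emph{The switches.} The function $\mu(s):=\cos(\pi(p-1)s/p)=(-1)^s\cos(\pi s/p)$ has moderate values. Its signs alternate around $\Z_p$, except at one place. For $v=1,\dots,V$ put $\mu_v(s):=\mu(s-v\lfloor p/V\rfloor)$. Let $\mu_v^1$ and $\mu_v^0$ be its positive and negative parts. Their supports $X_v^1$ and $X_v^0$ partition $\Z_p$ and have sizes $(p\pm1)/2$.

For $u\ne v$, the product $\mu_u\mu_v$ has constant and opposite signs on the two arcs between the exceptional places. So each of the four sets $X_u^a\cap X_v^b$ has at least $p/(3V)$ elements.

\emph{Linking the switches.} For $\tau\in\{0,1\}^V$, let $E(\tau)$ be the sum of the squared residuals of the equations. Join two unknowns by an edge if they occur in a common equation. This graph has bounded degree and no isolated vertices. Assigning each linear term to an incident edge, we can write
\begin{equation}\label{eq:tables}
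\sum_v|X_v^{\tau_v}|-E(\tau)=n_0+\sum_{\text{edges }uv}t_{uv}(\tau_u,\tau_v),
\end{equation}
where $n_0$ is an integer and the $t_{uv}(a,b)$ are nonnegative integers bounded by an absolute constant. For each edge and each pair $(a,b)$, choose $t_{uv}(a,b)$ elements of $X_u^a\cap X_v^b$, never using an element twice. Let $S_v$ consist of the elements chosen for the edges at $v$, padded with further unused elements to size $2J$.

Let $\psi_v(z)$ be the determinant whose rows are $(1,z)$ and $(1,z(s))$, $s\in S_v$. It is a real affine function on $\R^{2J}$. The residues $0,\pm a_1,\dots,\pm a_J$ are distinct. So, by Chebotar\"ev's theorem, $\psi_v(z(s))$ vanishes for $s\in S_v$ and is moderate otherwise. Define points of $\R^{2J+2}$, with coordinates $(z,y_1,y_2)$, by
\[
x_v(s):=\bigl(z(s),\ \psi_v(z(s)),\ v\psi_v(z(s))\bigr).
\]
For $u\ne v$, we have $x_u(s)=x_v(s)$ exactly when $s\in S_u\cap S_v$. Call $x_v(s)$ \emph{private} if $s\notin S_v$.

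For each $v$, pick a private point $x_v(s)$ with $s\in X_v^1$ and place a \emph{marker} $o_v$ near it. Its distance from that point is a moderate number, less than $1/100$ of the least distance between distinct points $x_u(s')$. Put
\[
f_\tau:=\sum_v\Bigl(\delta_{o_v}+\sum_s\mu_v^{\tau_v}(s)\,\delta_{x_v(s)}\Bigr),\qquad n:=n_0+V .
\]
By \eqref{eq:tables}, $f_\tau$ has exactly $n+E(\tau)$ atoms. The signal is obtained from $f_\sigma$. The counting test at the markers gives (P3).

\emph{Proof of (P1).} The point $x_v(s)$ is an affine function of $z(s)$. By Prop.~\ref{prop:lattice}(ii), all the measures $f_\tau$ therefore have the same moments of order less than $K$. Take as data the Fourier transform of $f_{(0,\dots,0)}$, normalized and shrunk in the same way as the signal. Taylor's formula gives (P1) with $A_1=K$.

\emph{Proof of (P2).} Let $D_1$ be the least even integer with $D_1\ge D_0+3V$, and put $D:=D_1+4m+2V$. Then $D\le D_0+5m<K$. Suppose that a positive measure $f'$ has at most $n$ atoms, and that its moments of order at most $D$ are within $\eta$ of those of $f_\sigma$. We show that it resolves $f_\sigma$.

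Let $\mathcal Z$ consist of all the points $x_v(s)$ and $o_v$. Put
\[
H:=\prod_v|x-o_v|^2,\qquad G:=H\cdot\Bigl(G_0(z)+\prod_v|y-\psi_v(z)(1,v)|^2\Bigr).
\]
The polynomial $G$ is nonnegative and vanishes on $\mathcal Z$. Wherever it is negligible, so is the distance to $\mathcal Z$. By the assumption on the moments, $\int G\,(1+|x|^2)^{D_1/2}df'$ is at most a negligible number $\eta_1$. The atoms at which $G>\sqrt{\eta_1}$ contribute at most $\sqrt{\eta_1}$ to each moment of order at most $D_1$. Delete them, and move each remaining atom to the nearest point of $\mathcal Z$. The resulting measure $f''$ has at most $n$ atoms. Its moments of order at most $D_1$ differ negligibly from those of every $f_\tau$.

Fix $v$, and let $\beta(s)$ be the mass of $f''$ at $x_v(s)$. The polynomial $\Pi_v:=H\prod_{u\ne v}(y_2-uy_1)$ has degree less than $3V$. It is moderate at the private points of switch $v$ and vanishes on the rest of $\mathcal Z$. Hence, for both $b=0$ and $b=1$, the function
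\[
F^b(s):=\bigl(\beta(s)-\mu_v^b(s)\bigr)\,\Pi_v(x_v(s))
\]
has negligible Fourier coefficients at all residues of degree at most $D_0$. By Prop.~\ref{prop:lattice}(i), at most $p/10$ coefficients remain.

If $\beta$ vanishes on at least $p/10$ elements of $X_v^{1-b}$, then so does $F^b$. Chebotar\"ev's theorem and Cramer's rule then make the remaining coefficients negligible too. So one of the following holds.
\begin{itemize}
\item For some $b$, the difference $\beta-\mu_v^b$ is negligible off $S_v$. Then switch $v$ carries at least $(p-1)/2-2J$ private atoms of $f''$.
\item The function $\beta$ has fewer than $p/5$ zeros. Then switch $v$ carries at least $4p/5-2J$ private atoms of $f''$.
\end{itemize}
We have $n\le V(p+3)/2$ and $3p/10>V(2J+2)$, so the first case holds for every $v$. Denote the corresponding value of $b$ by $\tau_v$.

The measure $f''-f_\tau$ is negligible at the private points. At most $(2J+1)V\le D_1$ points of $\mathcal Z$ remain, and Lagrange interpolation shows that it is negligible there as well. Thus $f''$ has moderate mass at every atom of $f_\tau$. It follows that $n+E(\tau)\le n$, and so $\tau=\sigma$. Consequently $f'$ has moderate mass at negligible distance from each node of $f_\sigma$, and resolves it.

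By \eqref{eq:moments}, (P2) holds with $A_0=D$. Finally,
\[
\frac{K-1}{D}\ge\frac{J/2-4}{J/4+4\sqrt J+6}=2-O(J^{-1/2}),
\]
which proves Thm.~\ref{thm:main}(c). \hfill$\square$

\section{Proof of Theorem \ref{thm:main}(b)}

We first construct a planar switch of constant size. Let $b_1,b_2,b_3$ be barycentric coordinates of a triangle with rational vertices. Polynomials of degree at most six are then the sextic forms in $b$. Put $\Gamma:=b_1b_2b_3$, and let $\Gamma_3$ be its leading homogeneous part in Cartesian coordinates. The form $\Gamma_3$ has three pairwise independent linear factors. Parametrize side $i$ by the homogeneous coordinates $P_i(t):=e_i+te_{i+1}$, with indices modulo $3$.

Fix positive rationals $t_1<\dots<t_6$ with $t_lt_{7-l}=1$ and with $t_4,t_5,t_6$ very close to $2$. Put $F(t):=\prod(t-t_l)$ and $c_l:=1/(t_lF'(t_l))$. Let $\nu^0$ have mass $|c_l|(1+t_l)^6$ at each of the nine points $P_i(t_l)$ with $l$ odd. Define $\nu^1$ in the same way with $l$ even. The counting test at $P_1(2)$ distinguishes the two measures.

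\begin{prop}\label{prop:triangle}
\begin{enumerate}
\item[(i)] The measures $\nu^0$ and $\nu^1$ have the same moments of order at most six. The integral $\int(x_2-vx_1)^7d(\nu^1-\nu^0)$ vanishes for at most seven values of $v$.
\item[(ii)] A sextic which vanishes to second order at the nodes of $\nu^b$ is a multiple of $\Gamma^2$.
\item[(iii)] There are constants $\eta_0,C_0>0$ with the following property. Suppose that a positive measure on $\R^2$ has at most nine atoms, and that its moments of order at most six are within $\eta\le\eta_0$ of those of $\nu^0$. Then it has exactly nine atoms, and its nodes and masses are within $C_0\eta$ of those of $\nu^0$ or of $\nu^1$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By the residue theorem, $\sum_lc_lt_l^a$ equals $-1$ for $a=0$, equals $0$ for $1\le a\le5$, and equals $1$ for $a=6$. So $\sum_lc_lq(P_i(t_l))=q(e_{i+1})-q(e_i)$ for every sextic form $q$. Summing over $i$ gives $\int q\,d(\nu^1-\nu^0)=0$.

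Next, multiply $b_1b_2$ by a quintic which vanishes at exactly five of the points $P_1(t_l)$. The product is nonzero at just one of the eighteen nodes. Hence some moment of order seven differs, and the stated integral is a nonzero polynomial in $v$.

(ii) Let $F_b$ be the monic cubic whose roots are the $t_l$ used in $\nu^b$. Since $t_1t_3t_5<1<t_2t_4t_6$, we have $|F_b(0)|\ne1$. For a sextic $q$ as in the statement, $q(P_i(t))=\gamma_iF_b(t)^2$. Comparing values at the vertices gives $\gamma_i=\gamma_{i+1}F_b(0)^2$, so all $\gamma_i$ vanish. Thus $q=\Gamma q'$, where the cubic $q'$ vanishes at the nine nodes. The same argument with $F_b$ in place of $F_b^2$ shows that $q'$ is a multiple of $\Gamma$.

(iii) First consider a positive combination of at most nine evaluations at points of the real projective plane, which agrees exactly with $\nu^0$ on sextic forms. Testing with $\Gamma^2$ places its atoms on the three lines. Let $m_0^{(i)},\dots,m_6^{(i)}$ be the moments, in the variable $t$, of the part on line $i$ without its vertices. The forms $b_i^{6-a}b_{i+1}^a$ determine $m_a^{(i)}=m_a$ for $1\le a\le5$, independently of $i$. The matrix $(m_{a+a'+1})_{a,a'=0}^2$ is invertible, so each of the three parts has at least three atoms. Each therefore has exactly three, and the vertices carry no mass.

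The matrix $(m^{(i)}_{a+a'})_{a,a'=0}^3$ is positive semidefinite and singular. The Schur complement of its central $2\times2$ block has diagonal entries $u_i=m_0^{(i)}-k_0$ and $u_i'=m_6^{(i)}-k_1$, and off-diagonal entry $k_2$. Here $k_0,k_1,k_2$ depend only on $m_1,\dots,m_5$, and $k_2\ne0$ by the invertibility just noted. Thus $u_i>0$ and $u_iu_i'=k_2^2$.

Testing with $b_{i+1}^6$ shows that $u_i'+u_{i+1}$ is a constant $k_3$. So $u_{i+1}=k_3-k_2^2/u_i$. This map is increasing on $(0,\infty)$, which forces $u_1=u_2=u_3$, and it has at most two fixed points. Six consecutive moments determine three atoms. Hence $\nu^0$ and $\nu^1$ are the only solutions.

Now represent projective points by unit vectors. Testing with $(\sum b_i^2)^3$ bounds the weights. By compactness, an approximate solution with small $\eta$ is close to $\nu^0$ or to $\nu^1$. By (ii), the map from the $27$ parameters to the $28$ moments has rank $27$ at both measures, which gives the linear bound.
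\end{proof}

In the rest of the proof, $O(\cdot)$ hides factors $2^{\poly}$ which do not depend on $h$. Put
\[
K:=9V,\qquad L:=2K,\qquad\delta:=h^{445V}.
\]
Combine the equations of the system in base $10$ into one equivalent equation $\sum_va_v\sigma_v=T$, with nonzero integers $a_v$. Index the unknowns by $V$ integers $v\in[1,V+7]$ at which the integral in Prop.~\ref{prop:triangle}(i) is nonzero. The \emph{sites} are the points $c=(l,vl)$, $1\le l\le L$. They lie on the $V$ lines which form the zero set of $B:=\prod_v(x_2-vx_1)$.

\emph{Weights.} We need nonzero integers $W_c=O(1)$ with two properties:
\begin{enumerate}
\item[(W1)] $\sum_{c\text{ on line }v}W_c\,q(c)=a_vq(0)$ whenever $\deg q<K$.
\item[(W2)] The only choice of $\tau_c\in\{0,1\}$ with $\sum_cW_c\tau_c=T$ is $\tau_c=\sigma_v$ for all $c$ on line $v$.
\end{enumerate}
The extrapolation weights $W^0_{(l,vl)}:=a_v(-1)^{l+1}\binom Kl$ satisfy (W1). Let $N_1,N_2,\dots$ list the $K$-th difference functionals on $K+1$ consecutive sites of a line. Put $W:=W^0+\sum_iZ^iN_i$, where $Z=2^{\poly}$ is a large integer. Then (W1) still holds.

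Each $W_c$ and each $\sum W_c\tau_c-T$ is a polynomial in $Z$ with integer coefficients of size $O(1)$. For large $Z$, such a polynomial vanishes only if all its coefficients do. This gives $W_c\ne0$. It also shows that any $\tau$ as in (W2) agrees on each line with a polynomial of degree less than $K$. That polynomial takes one of the values $0,1$ at least $K$ times, so it is constant. Now (W2) follows from (W1) and the uniqueness of $\sigma$.

\emph{Placing the switches.} For a smooth function $q$, let $\mathsf D_cq$ be the integral against $\nu^1-\nu^0$ of the degree-seven Taylor term of $x\mapsto q(c+x)$. By the choice of the slopes, $\mathsf D_c(B^7q)=\vartheta_c\,q(c)$, where $\vartheta_c$ is a moderate rational number. Put $w_c:=W_c/\vartheta_c$.

For a choice of bits $\tau=(\tau_c)$, let $f_\tau$ be the sum over the sites of the images of $|w_c|\nu^b$ under $x\mapsto c+\delta x$. Here $b=\tau_c$ if $w_c>0$, and $b=1-\tau_c$ otherwise. This measure has $n:=9VL$ atoms. Write $f_0$ for the case in which all $\tau_c=0$, and $f_\sigma$ for the case in (W2). By Prop.~\ref{prop:triangle}(i),
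\begin{equation}\label{eq:seven}
\int q\,d(f_\tau-f_0)=\delta^7\sum_c\tau_cw_c\mathsf D_cq+O(\delta^8)
\end{equation}
whenever the derivatives of $q$ up to order eight are $O(1)$ near the sites.

\emph{The signal, and proof of (P1) and (P3).} Compute a rational vector $\sigma^*$ with $\sum a_v\sigma^*_v=T$, for instance one with a single nonzero entry. Let $v(c)$ denote the line containing $c$. By (W1), the functional
\[
\mathcal D:=\sum_c(\sigma_{v(c)}-\sigma^*_{v(c)})\,w_c\mathsf D_c
\]
annihilates every multiple of $B^7$ of degree less than $K$.

Suppose that $\deg q<K$ and that the Taylor polynomial of order six of $q$ at each site $c$ is a multiple of $\Gamma_3(x-c)^2$. Then the derivatives of $q$ up to order five vanish at $L$ points of each line, and hence on the whole line. So $B^6$ divides $q$, and the Taylor polynomial at $c$ is also a multiple of $(x_2-v(c)x_1)^6$. It must therefore be zero. Repeating the argument shows that $B^7$ divides $q$, and so $\mathcal Dq=0$.

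By linear duality, $\mathcal D=\sum_c\xi_c$ on polynomials of degree less than $K$. Here each $\xi_c$ is a combination of derivatives of order at most six at $c$ which annihilates $\Gamma_3(x-c)^2$. By Cramer's rule, its coefficients can be taken to be $O(1)$.

Fix a monomial which occurs in $\Gamma_3^2$. By Prop.~\ref{prop:triangle}(ii), the other $27$ moments of order at most six are local coordinates for nine-atom measures near $\nu^b$. At each site of $f_\sigma$ we may thus perturb the parameters of $\nu^b$ by $O(\delta)$, obtaining a positive measure $\tilde\nu_c$ with
\begin{equation}\label{eq:adjust}
|w_c|\int x^a\,d(\tilde\nu_c-\nu^b)=-\delta^{7-|a|}\,\xi_c\bigl((x-c)^a\bigr)
\end{equation}
for these $27$ monomials.

The nodes have moved by $O(\delta)$, so $\int\Gamma^2d\tilde\nu_c=O(\delta^2)$. The moments of order at most five have changed by $O(\delta^2)$, so $\int\Gamma_3^2\,d(\tilde\nu_c-\nu^b)=O(\delta^2)$. Since $\xi_c$ annihilates $\Gamma_3(x-c)^2$, equation \eqref{eq:adjust} holds up to $O(\delta^2)$ for the remaining monomial too.

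Let $f$ be the resulting perturbation of $f_\sigma$. The signal is obtained from $f$, and the counting test at one site of each line gives (P3). Combining \eqref{eq:seven} and \eqref{eq:adjust}, we get
\[
\int q\,df=\Bigl[\int q\,df_0+\delta^7\sum_c\sigma^*_{v(c)}w_c\mathsf D_cq\Bigr]+\delta^7\Bigl(\mathcal D-\sum_c\xi_c\Bigr)q+O(\delta^8).
\]
Take $q(x)=\ee(h\,\omega\cdot x)$, and let $g(\omega)$ be the bracket, multiplied by the factor which normalizes the mass. It does not depend on $\sigma$. The next term vanishes on polynomials of degree less than $K$, so it is $O(\delta^7h^K)$. Since $\delta\le h^K$, (P1) holds with $A_1=3124V$.

\emph{Proof of (P2).} Suppose that, after shrinking, a member $f'$ of $U_n$ is within $\delta^7h^{8V}$ of the signal in the norm $\|\cdot\|_\Omega$. By \eqref{eq:moments}, in the coordinates before shrinking,
\begin{equation}\label{eq:tests}
\int q\,d(f'-f)=O\bigl(\delta^7h^{8V-\deg q}\bigr)
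\end{equation}
for polynomials $q$ of degree at most $444V$ with coefficients $O(1)$. In particular, this is $O(\delta^6h)$.

Let $\varrho(x)$ be the minimum of $1$ and the distance from $x$ to the sites. Put $G:=B^2+\prod_{l=1}^L(x_1-l)^2$. Then $\varrho^2=O(G)$. To see this, note that the second term controls the distance from $x_1$ to $\{1,\dots,L\}$, and that the roots $vx_1$ of $B$ are $\frac12$-separated when $x_1\ge\frac12$. Since $G=O(\delta^2)$ at the nodes of $f$, \eqref{eq:tests} applied to $G^4(1+|x|^2)^{150V}$ gives
\begin{equation}\label{eq:conc}
\int\varrho^8(1+|x|^2)^{150V}d(f'+f)=O(\delta^6h).
\end{equation}

For a site $c=(l,vl)$, let $\ell_c$ be the multiple of $\prod_{l'\ne l}(x_1-l')\prod_{u\ne v}(x_2-ux_1)$ which equals $1$ at $c$. It vanishes at all other sites. Let $\chi$ be the polynomial of degree $15$ such that $\chi$ vanishes to order eight at $0$ and $1-\chi$ vanishes to order eight at $1$. For $|a|\le6$, the polynomial $\chi(\ell_c)\,(x-c)^a$ has degree at most $300V$. It differs from $\mathbf 1_{|x-c|<1/3}\,(x-c)^a$ by $O(\varrho^8(1+|x|^2)^{150V})$.

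Restrict $f'$ to the disc $|x-c|<1/3$, pass to the coordinate $(x-c)/\delta$, and divide by $|w_c|$. By \eqref{eq:tests} and \eqref{eq:conc}, the moments of order at most six of this measure are within $O(h)$ of those of $\nu^0$. By Prop.~\ref{prop:triangle}(iii), each of these disjoint discs contains at least nine atoms. Since $n=9VL$, each contains exactly nine, and there are no others. Moreover, in these local coordinates the parameters of $f'$ are within $O(h)$ of those of some $f_\tau$.

Finally, $B^7$ vanishes to order seven at every site. Hence
\[
\int B^7d(f'-f)=\delta^7\Bigl(\sum_cW_c\tau_c-T+O(h)\Bigr).
\]
By \eqref{eq:tests}, the left-hand side is $O(\delta^7h^V)$. For small $h$, the integer $\sum W_c\tau_c-T$ is therefore zero, and $f_\tau=f_\sigma$ by (W2). So $f'$ resolves $f$, and (P2) holds with $A_0=3123V$.

For $\gamma_0=1.0002$ and $V\ge3$ we have $A_1-\gamma_0A_0\ge1$. This proves Thm.~\ref{thm:main}(b). \hfill$\square$

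\begin{thebibliography}{99}
\bibitem{donoho} D.~L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.
\bibitem{morgenshtern} V.~I. Morgenshtern and E.~J. Cand\`es, ``Super-resolution of positive sources: the discrete setup,'' \emph{SIAM J. Imaging Sci.}, vol.~9, 2016.
\bibitem{bgy} D.~Batenkov, G.~Goldman, and Y.~Yomdin, ``Super-resolution of near-colliding point sources,'' \emph{Inf. Inference}, vol.~10, 2021.
\bibitem{dpm} R.~Katz, N.~Diab, and D.~Batenkov, ``Decimated Prony's method for stable super-resolution,'' \emph{IEEE Signal Process. Lett.}, 2023; arXiv:2210.13329.
\bibitem{kdb} R.~Katz, N.~Diab, and D.~Batenkov, ``On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~73, 2024.
\bibitem{diab} N.~Diab, ``Selecting optimal sampling rate for stable super-resolution,'' arXiv:2502.06673.
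\bibitem{poon} C.~Poon and G.~Peyr\'e, ``Multi-dimensional sparse super-resolution,'' arXiv:1709.03157.
\bibitem{db24} N.~Diab and D.~Batenkov, ``Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution,'' arXiv:2407.10600.
\bibitem{db26} N.~Diab and D.~Batenkov, ``Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem,'' arXiv:2610.24670.
\bibitem{kunis} S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe, ``A multivariate generalization of Prony's method,'' \emph{Linear Algebra Appl.}, vol.~490, 2016.
\bibitem{fannjiang} A.~Fannjiang and W.~Li, ``Multidimensional Gradient-MUSIC: a global nonconvex optimization framework for optimal resolution,'' arXiv:2603.27379.
\bibitem{fanli} Z.~Fan and J.~Li, ``Efficient algorithms for sparse moment problems without separation,'' in \emph{Proc. COLT}, 2023.
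\bibitem{natarajan} B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{hastad} J.~H{\aa}stad, ``Tensor rank is NP-complete,'' \emph{J. Algorithms}, vol.~11, 1990.
\bibitem{wein} A.~S. Wein, ``Average-case complexity of tensor decomposition for low-degree polynomials,'' in \emph{Proc. STOC}, 2023.
\bibitem{cov} L.~Chiantini, G.~Ottaviani, and N.~Vannieuwenhoven, ``On generic identifiability of symmetric tensors of subgeneric rank,'' \emph{Trans. Amer. Math. Soc.}, vol.~369, 2017.
\bibitem{schmidt} R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol.~34, 1986.
\bibitem{hol} S.~Hayakawa, H.~Oberhauser, and T.~Lyons, ``Positively weighted kernel quadrature via subsampling,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{pisarenko} V.~F. Pisarenko, ``The retrieval of harmonics from a covariance function,'' \emph{Geophys. J. R. Astron. Soc.}, vol.~33, 1973.
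\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{vv} L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, 1986.
\bibitem{tao} T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, 2005.
\end{thebibliography}
\end{document}
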